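# Gamma approximation of *k*-nearest neighbor distances without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $U_k$ be $n$ times the $d$th power of the distance from a query point to its $k$th nearest neighbor among $n$ independent observations from a density on $\mathbb R^d$. Kung, Lin and Kao (2012) stated a Gamma limit for $U_k$ when the density is bounded and uniformly continuous and $k=O(n^{1/d})$. We prove that, for every density and every $k=o(n)$, the total variation distance between $U_k$ and a Gamma law with shape $k$ and an explicit rate tends to zero on average over query points drawn from the density. In general the range of $k$ cannot be enlarged and the averaging cannot be removed. We also determine when the first $k$ spacings $U_j-U_{j-1}$ are jointly close in total variation to independent exponential variables with possibly unequal rates. For $k\to\infty$ and $k=o(n)$, this holds at almost every such query point for all densities in $L^p$ if and only if $d\ge4$ and $p\ge 2d/(2d-3)$. For $d\le3$ it can fail for a continuous density with compact support.

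*Keywords:* Density estimation; Nearest neighbor method; Spacings; Spherical means; Total variation

## 1. Introduction

Estimating a density from multivariate data requires a scale on which to average the observations. The estimate of Loftsgaarden and Quesenberry (1965) takes this scale to be the distance $D_{(k)}$ from the query point to its $k$th nearest neighbor, so inference rests on the law of $U_k=nD_{(k)}^d$. For fixed $k$ and any density, $U_k$ has a Gamma limit at almost every point where the density is positive (e.g. Leonenko et al., 2008; Biau and Devroye, 2015). Consistency, however, requires $k\to\infty$.

For growing $k$, the published distributional results known to us assume regularity. Moore and Yackel (1977) studied asymptotic normality, and Mack and Rosenblatt (1979) computed the bias and variance for smooth densities. Kung et al. (2012) stated Gamma limits for one and two orders $k=O(n^{1/d})$, assuming a bounded and uniformly continuous density. They concluded that the best linear combination of nearest neighbor estimates is its last term. More recently, Bugni et al. (2026) approximated the joint law of the responses attached to the neighbors, and Gao et al. (2026) found the order of magnitude of $D_{(k)}$ under dependence.

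The strongest approximations come from the theory of order statistics. Falk (1989) proved asymptotic normality in total variation for all intermediate orders under a von Mises condition. Here this is a condition on the means of the density over small spheres. For the joint law of the first $k$ order statistics, bounds of order $k^{1/2}(k/n)^\delta+k/n$ hold when the underlying density approaches its limit at a polynomial rate $\delta$ (Reiss, 1989; Falk and Marohn, 1993). For twice differentiable densities on $\mathbb R^d$, they cover $k=o(n^{4/(d+4)})$.

Without regularity, the difficulty is that $D_{(k)}$ fluctuates in a shell of relative thickness $k^{-1/2}$, and Lebesgue's differentiation theorem does not control such shells. In Section 2, we show that a Gamma approximation nevertheless holds in total variation for every density and every $k=o(n)$, on average over the query point. For $d\ge4$ and densities locally in $L^{2d/(2d-3)}$, we then approximate the joint law of all the first $k=o(n)$ distances at almost every query point. Section 3 shows that the dimension, the exponent and the averaging are all needed. The last section discusses what remains open.

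## 2. Limiting distributions for density estimation

Let $X_1,\ldots,X_n$ be independent with law $\mu$ and density $f$ on $\mathbb R^d$. Let $D_{(1)}(x)\le\cdots\le D_{(n)}(x)$ be their ordered Euclidean distances from $x$, and put $U_k=nD_{(k)}^d$ and $U_0=0$. Let $C_d$ be the volume of the unit ball and $\sigma$ the uniform probability measure on the unit sphere. Define

$$A_rf(x)=\int f(x+r\theta)\,\sigma(d\theta).$$

Then $\|X_1-x\|^d$ has density $y\mapsto C_dA_{y^{1/d}}f(x)$. For $0<t<1$, put

$$R_t(x)=\min\{r:\mu(B(x,r))=t\},\qquad \lambda_t(x)=t/R_t(x)^d,\qquad \lambda_0(x)=C_df(x).$$

Call $x$ *regular* if it is a Lebesgue point of $f$ with $f(x)>0$. Then $\mu$-almost every point is regular, and $\lambda_t(x)\to\lambda_0(x)$ as $t\to0$ at regular points.

We write $\mathrm{Gamma}(k,\lambda)$ for the Gamma law with shape $k$ and rate $\lambda$, and $d_{TV}$ for total variation distance. The order $k=k_n\ge1$ may depend on $n$. Positive constants $C$ and $c$ may change from line to line.

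**Theorem 1.** *Let $d\ge1$, let $f$ be any density, and let $k=o(n)$. Put*

$$\Delta_n(x)=d_{TV}\{U_k(x),\mathrm{Gamma}(k,\lambda_{k/n}(x))\}.$$

*Then*

$$\int\Delta_n(x)\,\mu(dx)\to0. \tag{1}$$

*Also, $\Delta_n(x)\to0$ whenever $A_rf(x)\to f(x)>0$ as $r\to0$, and in particular at every continuity point with $f(x)>0$.*

The pointwise statement is essentially the case covered by Falk (1989). The new assertion is (1). Its proof uses a change of variables to control the spheres of mass $k/n$ around all query points at once. This change of variables plays the role of the covering lemma of Stone (1977).

**Proof.** *Step 1: a criterion on the line.* Let $U$ be the $k$th smallest of $n$ independent draws from an absolutely continuous distribution function $\Lambda_n/n$ on $(0,\infty)$. Suppose that $\Lambda_n(u_n)=k$, that $k/u_n\to\lambda_0>0$, and that for every $M$,

$$\int_W|\Lambda_n'(u)-\lambda_0|\,du=o(\sqrt k),\qquad W=\{u>0:|u-u_n|\le M\sqrt k\}. \tag{2}$$

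We claim that $d_{TV}\{U,\mathrm{Gamma}(k,k/v_n)\}\to0$ whenever $\Lambda_n(v_n)=k+o(1)$.

By (2) and monotonicity, $v_n=u_n+o(\sqrt k)$. With $\lambda=k/v_n$, it follows that

$$\sup_W|\Lambda_n(u)-\lambda u|=o(\sqrt k),\qquad \int_W|\Lambda_n'-\lambda|=o(\sqrt k). \tag{3}$$

The variable $\Lambda_n(U)$ is the $k$th smallest of $n$ uniform points on $(0,n)$. Choose $\epsilon_n\to0$ with $n\epsilon_n/k\to\infty$. Barbour and Hall (1984) give $d_{TV}\{\mathrm{Bin}(n,\epsilon),\mathrm{Poisson}(n\epsilon)\}\le\epsilon$. So the points in $(0,n\epsilon_n)$ can be coupled with a unit Poisson process, with failure probability at most $\epsilon_n$. There are at least $k$ of them with probability tending to one.

Hence the density of $U$ is within $o(1)$ in $L^1$ of $g_k(\Lambda_n)\Lambda_n'$, where $g_k$ is the $\mathrm{Gamma}(k,1)$ density. On $(0,\infty)$ we have $g_k\le Ck^{-1/2}$ and $|g_k'|\le C/k$. Thus (3) gives

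$$\int_W|g_k(\Lambda_n(u))\Lambda_n'(u)-\lambda g_k(\lambda u)|\,du\to0.$$

The $\mathrm{Gamma}(k,\lambda)$ mass outside $W$ is at most $C/M^2$, so the claim follows.

Taking $\Lambda_n'(u)=C_dA_{(u/n)^{1/d}}f(x)$ and $u_n=v_n=nR_{k/n}(x)^d$ proves the pointwise statement.

*Step 2: a change of variables.* By Gaussian convolution, choose smooth positive densities $f_n$ with $\|f_n-f\|_1\le n^{-2}$. Sampling from $f_n$ changes the law of the sample by at most $1/n$, so we sample from $f_n$ from now on.

Put $t=k/n$, and define $\rho=\rho_n(x)$ by $\int_{B(x,\rho)}f_n=t$. Since $|\mu(B(x,\rho))-t|\le t/n$, we have $\rho\to0$ and $t/\rho^d\to\lambda_0(x)$ at regular points. By the implicit function theorem, $\rho$ is continuously differentiable and

$$\nabla\rho(x)=-\frac{\int\theta f_n(x+\rho\theta)\,\sigma(d\theta)}{\int f_n(x+\rho\theta)\,\sigma(d\theta)}. \tag{4}$$

In particular $\|\nabla\rho\|<1$. Put $J(x,\theta)=1+\theta\cdot\nabla\rho(x)$, so that $J>0$ and $\int J\,d\sigma=1$.

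For fixed $\theta$ and $s\in\mathbb R$, the map $x\mapsto x+(\rho(x)+s)\theta$ preserves every line parallel to $\theta$ and has derivative $J$ along it. It is therefore injective with Jacobian $J$. Define

$$e_n(x,s)=\int|f_n(x+(\rho+s)\theta)-f(x)|\,J(x,\theta)\,\sigma(d\theta).$$

If $g$ is continuous with compact support and modulus of continuity $\omega_g$, then

$$e_n(x,s)\le\int|f_n-g|(x+(\rho+s)\theta)\,J\,d\sigma+|f-g|(x)+\omega_g(\rho+|s|).$$

For each $s$, the first two terms together have Lebesgue integral at most $2\|f-g\|_1+n^{-2}$. We may take $\|f-g\|_1$ arbitrarily small, and $\mu$ is absolutely continuous. Markov's inequality therefore gives

$$\int e_n(\cdot,s)\,\nu_n(ds)\to0\quad\text{in }\mu\text{-measure} \tag{5}$$

for any probability measures $\nu_n$ whose supports shrink to $\{0\}$.

*Step 3: the Jacobian rarely degenerates.* Let $G_n=\{x:f(x)>0,\ e_n(x,0)\le f(x)/8\}$. By (5), $\mu(G_n)\to1$. We show that $J\ge1/2$ on $G_n$.

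Fix $x\in G_n$, and put $\phi(\theta)=f_n(x+\rho\theta)/f(x)$, $a=\int\phi\,d\sigma$ and $w=\|\nabla\rho(x)\|$. We may suppose $w>0$. The function $J_1=1+\theta\cdot\nabla\rho/w$ satisfies $0\le J_1\le2J$, as one sees by considering the sign of $\theta\cdot\nabla\rho$. By (4),

$$a(1-w^2)-1=\int(\phi-1)J\,d\sigma\le\tfrac18,\qquad a(1-w)-1=\int(\phi-1)J_1\,d\sigma\ge-\tfrac14.$$

Hence $1+w\le(9/8)/(3/4)=3/2$, and $J\ge1-w\ge1/2$.

*Step 4: verification of (2).* Put $\delta_n=t^{1/d}k^{-1/2}$, and let $\nu_n$ be uniform on $[-M\delta_n,M\delta_n]$. On $G_n$, Step 3 gives

$$\frac1{\delta_n}\int_{r>0,\ |r-\rho|\le M\delta_n}|A_rf_n(x)-f(x)|\,dr\le4M\int e_n(x,s)\,\nu_n(ds). \tag{6}$$

By (5), every subsequence has a further subsequence along which the left side tends to zero for all integers $M$, at $\mu$-almost every $x$.

Fix a regular such $x$. Take $\Lambda_n'(u)=C_dA_{(u/n)^{1/d}}f_n(x)$ and $u_n=n\rho^d$, and substitute $u=nr^d$. On $W$,

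$$|r-\rho|\le\rho\,|u/u_n-1|\le C\delta_n,\qquad du/dr\le C\sqrt k/\delta_n,$$

where $C$ depends on $x$ and $M$. So (2) holds.

Finally, $v_n=nR_t(x)^d$ satisfies $|\Lambda_n(v_n)-k|\le1/n$ and $k/v_n=\lambda_t(x)$. Step 1 gives $\Delta_n(x)\to0$ along the subsequence. Since $\Delta_n\le1$, (1) follows. □

The condition $k=o(n)$ is needed. If $f$ is uniform on a ball, $k/n\to\alpha\in(0,1)$, and $x$ is near the center, then $U_k$ is asymptotically normal with relative variance $(1-\alpha)/k$ rather than $1/k$.

The choice of rate also matters. Two Gamma laws of shape $k$ merge in total variation exactly when the ratio of their rates is $1+o(k^{-1/2})$. So the rate $\lambda_0$ of Kung et al. (2012) can replace $\lambda_{k/n}$ only if $\sqrt k(\lambda_{k/n}-\lambda_0)\to0$. Their assumptions do not ensure this: take $f(y)=f(x)+\|y-x\|^{1/5}$ near $x$ and $k\sim n^{1/(2d)}$.

Their conclusion about linear combinations, read as a statement about asymptotic variance, extends to all densities. Let $U_k^*=(k-1)/(C_dU_k)$. Let $\bar f_k=\lambda_{k/n}/C_d$, which is the mean of $f$ over the ball of mass $k/n$.

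**Corollary 1.** *Let $f$ be any density, and let $X\sim\mu$ be independent of the sample. Suppose that $k\to\infty$, $k=o(n)$ and $k_j/k\to c_j$, where $0<c_1<\cdots<c_m=1$. For fixed weights $\omega_j$ with sum one,*

$$\frac{\sqrt k}{f(X)}\sum_{j=1}^m\omega_j\{U_{k_j}^*(X)-\bar f_{k_j}(X)\}$$

*converges in law to a centered normal variable with variance*

$$1+\sum_{j<m}(c_j^{-1}-c_{j+1}^{-1})(\omega_1+\cdots+\omega_j)^2.$$

*This variance is minimized only by $\omega=(0,\ldots,0,1)$.*

**Proof.** The densities $f_n$ above do not depend on $k$. Along subsequences, for $\mu$-almost every $x$, (3) and the Poisson coupling give $\lambda_{k_j/n}U_{k_j}=\Gamma_{k_j}+o_P(\sqrt k)$ for all $j$. Here the $\Gamma_i$ are the points of a single unit Poisson process. Thus

$$U_{k_j}^*/\bar f_{k_j}-1=1-\Gamma_{k_j}/k_j+o_P(k^{-1/2}).$$

Since $\bar f_{k_j}(x)\to f(x)$, the central limit theorem gives a normal limit with variance $\sum_{i,j}\omega_i\omega_j/\max(c_i,c_j)$. Summation by parts turns this into the stated expression. Now integrate over $x$. □

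We turn to the joint law of $U_1,\ldots,U_k$, or equivalently of the spacings $S_j=U_j-U_{j-1}$. Put

$$p_d=\frac{2d}{2d-3},\qquad \Phi(r)=\int\cos(r\theta_1)\,\sigma(d\theta).$$

In high dimensions, spherical means are differentiable in the radius even when $f$ is rough. The next lemma belongs to the theory of Stein's square function (Stein, 1976; Kaneko and Sunouchi, 1985; Lee et al., 2014), and we claim no novelty for it. To cover the endpoint exponent we include a proof, modeled on the argument of Fefferman (1970).

**Lemma 1.** *Let $d\ge4$ and $f\in L^{p_d}_{\rm loc}$. For almost every $x$, the function $r\mapsto A_rf(x)$ agrees almost everywhere on $(0,1)$ with a locally absolutely continuous function $a_x$ satisfying $\int_0^1r\,a_x'(r)^2\,dr<\infty$.*

**Proof.** Write $p=p_d$ and $\gamma=(d-3)/2\ge1/2$. The operator $T_r=r\,\partial_rA_r$ is convolution with a distribution supported on the sphere of radius $r$. Its Fourier multiplier is $z\Phi'(z)$ at $z=r\|\xi\|$, and the standard Bessel estimates give

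$$|z\Phi'(z)|\le C\min(z^2,z^{-\gamma})\le Cz^{-1/2}. \tag{7}$$

By Plancherel's theorem, $G\varphi=(\int_0^\infty|T_r\varphi|^2\,dr/r)^{1/2}$ is bounded on $L^2$.

Let $b=\sum b_Q\in L^2$ be a finite sum over distinct dyadic cubes of side $\ell\le r$. Suppose that each $b_Q$ is supported in $Q$, has integral zero, and satisfies $\|b_Q\|_p\le|Q|^{1/p}$. We claim that

$$\|T_rb\|_2^2\le C(\ell/r)\sum|Q|. \tag{8}$$

By scaling, take $\ell=1$. For $\|\psi\|_2=1$, split $T_r\psi=\varphi_0+\varphi_1$ into the frequencies $\|\xi\|\le1$ and $\|\xi\|>1$. By (7), the Sobolev norms satisfy

$$\|\nabla\varphi_0\|_{H^d}+\|\varphi_1\|_{H^\gamma}\le Cr^{-1/2}.$$

Let $\chi_Q$ be translates of a smooth cutoff, equal to one on $Q$. For $s\ge0$ we have $\sum_Q\|\chi_Q\varphi\|_{H^s}^2\le C\|\varphi\|_{H^s}^2$, by Leibniz's rule for integer $s$ and by interpolation otherwise. The conjugate exponent of $p$ satisfies $1/p'=1/2-\gamma/d$, so $H^\gamma\subset L^{p'}$. Also $H^d\subset L^\infty$. Using $\int b_Q=0$ for the term $\varphi_0$, we get

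$$|\langle T_rb,\psi\rangle|\le C\sum_Q\big(\|\chi_Q\nabla\varphi_0\|_{H^d}+\|\chi_Q\varphi_1\|_{H^\gamma}\big)\le Cr^{-1/2}\Big(\sum|Q|\Big)^{1/2}.$$

This proves (8).

Next let $\varphi\in C_c^\infty$ and $\alpha>0$. The Calderón–Zygmund decomposition of $|\varphi|^p$ at height $\alpha^p$ gives $\varphi=g+\sum b_Q$ over disjoint dyadic cubes, with $\int b_Q=0$ and

$$\|g\|_2^2\le C\alpha^{2-p}\|\varphi\|_p^p,\qquad \|b_Q\|_p\le C\alpha|Q|^{1/p},\qquad \sum|Q|\le\alpha^{-p}\|\varphi\|_p^p.$$

Let $b_i$ be the sum of the $b_Q$ over cubes of side $2^i$, and let $v_i$ be the total volume of those cubes. Let $\Omega$ be the union of the tripled cubes. Outside $\Omega$, $T_rb_i=0$ for $r<2^i$. By (8) and the Cauchy–Schwarz inequality,

$$\int_{\Omega^c}\{G(\varphi-g)\}^2\le\int_0^\infty\Big(\sum_{2^i\le r}\|T_rb_i\|_2\Big)^2\frac{dr}r\le C\alpha^2\int_0^\infty\sum_{2^i\le r}\Big(\frac{2^i}r\Big)^{1/2}v_i\,\frac{dr}r\le C\alpha^2\sum|Q|.$$

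Together with the $L^2$ bound for $Gg$, this yields $|\{G\varphi>\alpha\}|\le C\alpha^{-p}\|\varphi\|_p^p$.

The lemma is local, so assume $f\in L^p$. Write $f=\sum_j\varphi_j$ with $\varphi_j\in C_c^\infty$ and $\|\varphi_j\|_p\le C4^{-j}$. The last bound with $\alpha=2^{-j}$ and the Borel–Cantelli lemma give $\sum_jG\varphi_j(x)<\infty$ almost everywhere. At such $x$, the series $\sum_jA_r\varphi_j(x)$ converges to $A_rf(x)$ in $L^1_{\rm loc}(0,\infty)$, and its derivative converges in $L^2(r\,dr)$. □

Exponential approximations with unequal rates are familiar from tail index estimation (Feuerverger and Hall, 1999; Beirlant et al., 1999). For nearest neighbors in dimension at least four, such an approximation holds in total variation without any continuity. In particular, the next theorem covers every bounded density in these dimensions.

**Theorem 2.** *Let $d\ge4$ and $f\in L^{p_d}_{\rm loc}$. For $\mu$-almost every $x$ and every sequence $k=o(n)$,*

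$$d_{TV}\Big\{(S_1,\ldots,S_k),\ \bigotimes_{j=1}^k\mathrm{Exp}(\eta_j)\Big\}\to0,\qquad \eta_j=C_d\,a_x\big(R_{j/(n+1)}(x)\big).$$

*More precisely, there is $t_0(x)>0$ such that, for $2k/n\le t\le t_0(x)$, this distance is at most*

$$\frac C{f(x)}\Big(\int_0^{R_t(x)}r\,a_x'(r)^2\,dr\Big)^{1/2}+Ct+e^{-nt/8}, \tag{9}$$

*where $C$ is an absolute constant.*

**Proof.** Fix a regular $x$ at which Lemma 1 holds. By the Cauchy–Schwarz inequality, the oscillation of $a_x$ on $[r,2r]$ tends to zero with $r$. The mean of $f$ over the corresponding shell tends to $f(x)$. Hence $a_x(r)\to f(x)$.

Let $F$ be the distribution function of $\|X_1-x\|^d$. Its density is $F'(y)=C_da_x(y^{1/d})$, and its hazard rate $h=F'/(1-F)$ tends to $\lambda_0$ at zero. Put $h_0=2\lambda_0/3$ and $y_t=R_t^d$. For small $t\le1/2$, we have $R_t<1$ and $h_0\le h\le2h_0$ on $(0,y_t]$.

Redefine $h$ to equal $h(y_t)$ beyond $y_t$, and change $F$ accordingly. Under the quantile coupling, the first $k$ order statistics change with probability at most $P\{\mathrm{Bin}(n,t)<k\}\le e^{-nt/8}$.

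Let $Y_1\le\cdots\le Y_n$ be the order statistics from the new $F$, with $Y_0=0$. Put $B_j=F(Y_j)$, $u_j=j/(n+1)$ and $q=h\circ F^{-1}$. Given the past, $Y_j-Y_{j-1}$ has hazard rate $(n-j+1)h(Y_{j-1}+\cdot)$.

If a variable $Z$ has hazard rate $\kappa$, then $E\int_0^Z\kappa=1$ and $EZ=E\{1/\kappa(Z)\}$. Its Kullback–Leibler divergence from $\mathrm{Exp}(\kappa_0)$ is therefore $E(z-1-\log z)$, where $z=\kappa_0/\kappa(Z)$. Moreover $z-1-\log z\le(z-1)^2/z$.

Let $\mathcal K$ be the divergence of $(Y_j-Y_{j-1})_{j\le n}$ from independent exponentials with rates $(n-j+1)q(u_j)$. The chain rule gives

$$\mathcal K\le h_0^{-2}\sum_{j=1}^nE\{q(B_j)-q(u_j)\}^2.$$

The law $\mathrm{Beta}(j,n+1-j)$ of $B_j$ satisfies the Poincaré inequality

$$\operatorname{var}\phi(B_j)\le(n+1)^{-1}E\{B_j(1-B_j)\phi'(B_j)^2\},$$

which expresses the spectral gap of the Jacobi operator (Bakry et al., 2014). This law is also log-concave, so it puts mass at least $1/e$ on each side of its mean $u_j$ (Lovász and Vempala, 2007). Hence $E\phi(B_j)^2\le e\operatorname{var}\phi(B_j)$ whenever $\phi$ vanishes on one side of $u_j$.

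Apply this to the parts of $q-q(u_j)$ on the two sides of $u_j$. The densities of $B_1,\ldots,B_n$ sum to $n$, and $F(y)\le2h_0y$. Therefore

$$\mathcal K\le\frac e{h_0^2}\int_0^1u(1-u)q'(u)^2\,du=\frac e{h_0^2}\int_0^{y_t}\frac{Fh'^2}h\,dy\le\frac{2e}{h_0^2}\int_0^{y_t}y\,h'(y)^2\,dy.$$

Now $h'=F''/(1-F)+h^2$, $y_t\le2t/h_0$, and

$$\int_0^{y_t}yF''(y)^2\,dy=\frac{C_d^2}d\int_0^{R_t}r\,a_x'(r)^2\,dr.$$

Pinsker's inequality gives the first two terms of (9).

After the spacings are multiplied by $n$, the comparison rates for $j\le k$ are $(1+1/n)\eta_j$. Replacing them by $\eta_j$ costs at most $\sqrt k/n\le t$, again by Pinsker's inequality. This proves (9). For the limit, take $t=\max(2k/n,n^{-1/2})$. □

## 3. Counterexamples

Let $I_{n,k}(x;f)$ be the infimum of the total variation distances from $(S_1,\ldots,S_k)$ to all product laws, exponential or not. It is nondecreasing in $k$. We show that it can approach one if the dimension or the exponent in Theorem 2 is lowered, however slowly $k$ grows.

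We first need a bound for Poisson processes, obtained by the Hellinger martingale method (Jacod and Shiryaev, 2003). Let $V_1<V_2<\cdots$ be a Poisson process on $(0,\infty)$ whose intensity $\ell$ is bounded away from zero and infinity, and put $V_0=0$. Let $(V_j')$ be an independent copy, and define

$$\psi(u)=\exp\Big(-\int_u^{u+1}\ell\Big),\qquad \Sigma_K=\sum_{j<K}\{\psi(V_j)-\psi(V_j')\}^2.$$

**Lemma 2.** *For every $M>0$, the total variation distance from the first $K$ spacings of $(V_j)$ to any product law is at least $1-P(\Sigma_K\le8M)^{1/2}-e^{-M}$.*

**Proof.** Let $\bigotimes Q_j$ be a product law, and let $q_j$ be the density of the absolutely continuous part of $Q_j$. Let $p_j$ be the conditional density of the $j$th spacing given the past. The distance equals $1-E\min(1,L)$, where $L=\prod_{j\le K}(q_j/p_j)(V_j-V_{j-1})$.

The $j$th spacing exceeds one with conditional probability $\psi(V_{j-1})$. Put $\delta_j=\psi(V_{j-1})-Q_j((1,\infty))$ and $D=\sum_{j\le K}\delta_j^2$. Le Cam's inequality gives

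$$\int\sqrt{p_jq_j}\le(1-\delta_j^2)^{1/2}\le e^{-\delta_j^2/2}.$$

Successive conditioning yields $E(L^{1/2}e^{D/2})\le1$. So $E\min(1,L)\le P(D\le2M)+e^{-M}$.

If $D'$ is defined from the copy, then $\Sigma_K\le2D+2D'$. Hence $P(D\le2M)^2\le P(\Sigma_K\le8M)$. □

**Theorem 3.** *Let $k_n\to\infty$ with $k_n\le n$. There is a compactly supported density $f$ such that*

$$\limsup_{n\to\infty}\int I_{n,k_n}(x;f)f(x)\,dx=1$$

*in each of the following cases:* (a) *$d\le3$, with $f$ continuous;* (b) *$d\ge4$, with $f\in L^p$ for any given $1\le p<p_d$.*

**Proof.** Let $\mathcal F$ consist of the densities of the stated type that vanish outside $[0,1]^d$. Use the supremum norm in case (a) and the $L^p$ norm in case (b). Then $\mathcal F$ is complete, and its continuous members are dense. Since $|I_{n,k}(x;f)-I_{n,k}(x;g)|\le n\|f-g\|_1$, the sets

$$O_m=\Big\{f\in\mathcal F:\sup_{n\ge m}\int I_{n,k_n}(x;f)f(x)\,dx>1-1/m\Big\}$$

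are open. By Baire's theorem, it suffices to show that each is dense.

*Reduction to Poisson processes.* Given $0<\epsilon<1/2$, we construct below periodic functions $w_K$ of mean one, each bounded away from zero and infinity, with two properties.

1. For large $K$, $\|w_K-1\|\le\epsilon$, where the $L^p$ norm is averaged over a period cell.
2. For each $\lambda>0$, consider the intensity $\ell(u)=\lambda A_{u^{1/d}}w_K(z)$. The distance from its first $K$ spacings to the set of product laws, averaged over $z$ in a cell, tends to one as $K\to\infty$.

Grant this, and fix a continuous $f_0\in\mathcal F$ and a large $K$. Let $f_{n,\zeta}$ be the density proportional to $f_0(y)w_K(n^{1/d}y+\zeta)$. The normalizing constant tends to one uniformly in $\zeta$. For large $n$, we have $\|f_{n,\zeta}-f_0\|\le2\epsilon\|f_0\|$ for all $\zeta$.

If $f_0(x)>0$, the points $n\|X_i-x\|^d$ have mean intensity $\ell(u)+o(1)$, with $\lambda=C_df_0(x)$ and $z=n^{1/d}x+\zeta$. This holds uniformly in $\zeta$ and in bounded $u$. By the Poisson coupling used in Theorem 1, their first $K$ spacings are within $o(1)$ in total variation of those of the Poisson process, uniformly in $\zeta$.

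Average over $\zeta$ in a cell and integrate against $f_0$. By property 2 and dominated convergence, if $K$ and then $n$ are large, some $\zeta$ satisfies

$$\int I_{n,K}(x;f_{n,\zeta})f_0(x)\,dx>1-\epsilon.$$

Replacing the weight $f_0$ by $f_{n,\zeta}$ costs at most $2\epsilon\|f_0\|$. Since $k_n\ge K$ eventually and $\epsilon$ is arbitrary, $O_m$ is dense.

*Construction for (a).* Take $w_K(y)=1+\epsilon\cos y_1$. Then $\ell(u)=\lambda\{1+\beta\Phi(u^{1/d})\}$, where $\beta=\epsilon\cos z_1\ne0$ for almost every $z$. For $d=1,2,3$, the function $\Phi(r)$ is $\cos r$, $J_0(r)$ and $r^{-1}\sin r$, respectively.

Put $b(u)=\int_u^{u+1}\Phi(v^{1/d})\,dv$ and $Z_j=b(V_j)-b(V_j')$. As $\psi=e^{-\lambda-\lambda\beta b}$ and $|b|\le1$, Lemma 2 reduces property 2 to showing that $\sum Z_j^2=\infty$ almost surely. We first find a set $\mathcal J$ of integers of positive density such that

$$\liminf_{j\to\infty,\ j\in\mathcal J}P(Z_j^2\ge1/j)>0. \tag{10}$$

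The variables $\Gamma_j=\int_0^{V_j}\ell$ are partial sums of independent standard exponentials. In all three dimensions, $\int_0^u\ell=\lambda u+O(u^{1/3})$ as $u\to\infty$. Hence $V_j=(j+\sqrt j\,\xi_j)/\lambda$, where $\xi_j$ is asymptotically standard normal. Define $\xi_j'$ likewise.

If $d=1$, then $\Gamma_j$ is asymptotically uniform modulo $2\pi\lambda$. So $V_j$ modulo $2\pi$ has an absolutely continuous limit law. Since $b(u)=\sin(u+1)-\sin u$, the limit law of $Z_j$ has no atom at zero. Thus (10) holds with $\mathcal J=\mathbb N$.

If $d=2$, then

$$b(u)=(2/\pi)^{1/2}u^{-1/4}\{\cos(\sqrt u-\pi/4)+o(1)\},\qquad \sqrt{V_j}=\sqrt{j/\lambda}+\frac{\xi_j}{2\sqrt\lambda}+o_P(1).$$

Along any subsequence on which $\sqrt{j/\lambda}$ converges modulo $2\pi$, the variable $j^{1/4}Z_j$ has a limit law with no atom at zero. Again (10) holds with $\mathcal J=\mathbb N$.

If $d=3$, then $b'(u)=\{\cos u^{1/3}+o(1)\}/(3u)$ and $V_j^{1/3}=(j/\lambda)^{1/3}+o_P(1)$. By the mean value theorem,

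$$\sqrt j\,Z_j=\tfrac13\cos\{(j/\lambda)^{1/3}\}\,(\xi_j-\xi_j')+o_P(1).$$

Take $\mathcal J=\{j:|\cos\{(j/\lambda)^{1/3}\}|\ge1/2\}$.

The event $\{\sum Z_j^2<\infty\}$ is invariant under finite permutations of the pairs of exponential increments. By the Hewitt–Savage law, it has probability zero or one. Suppose that it has probability one. Choose $M$ so that $\mathcal A=\{\sum Z_j^2\le M\}$ fails with probability less than half the lower limit in (10). Then $E(Z_j^2;\mathcal A)\ge c/j$ for all large $j\in\mathcal J$. This contradicts $\sum_jE(Z_j^2;\mathcal A)\le M$.

*Construction for (b).* Since $p<p_d$, we can choose $s$ and $\nu$ with

$$d-\tfrac32<s<\min(d-1,\,d/p),\qquad 2d-1-2s<\nu<2.$$

Put $N=\sqrt K$, $\delta=N^{-1/\nu}$ and $H=\delta^{d-1-s}$. As $K\to\infty$,

$$H\to0,\qquad N\delta=o(\sqrt N),\qquad N\delta H^2\to\infty. \tag{11}$$

Let $w_K$ be the multiple of

$$1+\delta^{-s}\,\mathbf 1\{\operatorname{dist}(N^{-1/d}y,\mathbb Z^d)\le\delta\}$$

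that has mean one. Property 1 holds because $sp<d$.

Write $z=N^{1/d}\zeta$. For almost every fixed $\zeta\in[0,1]^d$, the nearest lattice point is unique and lies at a distance $r_0>0$. Choose $r_1>r_0$ smaller than the distance to every other lattice point. Put

$$W=[N(r_0-\delta)^d,N(r_0+\delta)^d],\qquad W_0=[N(r_0-\delta/2)^d,N(r_0+\delta/2)^d].$$

For large $K$, the intensity on $(0,Nr_1^d]\setminus W$ is a constant $\ell_K\to\lambda$. A spherical cap of radius comparable to $\delta$ has measure comparable to $\delta^{d-1}$. So $\ell\le\ell_K+CH$ on $W$, and $\ell\ge\ell_K+cH$ on $W_0$. Let

$$\mathcal J=\{j:[V_j,V_j+1]\subset W_0\},\qquad \mathcal J'=\{j:[V_j',V_j'+1]\cap W\ne\emptyset\}.$$

The numbers of points of the two processes to the left of $W$ are independent Poisson variables with common mean asymptotic to $\lambda Nr_0^d$. The members of $\mathcal J$ and $\mathcal J'$ lie within $O_P(N\delta)$ of these two numbers, respectively. By (11) and the central limit theorem, $\mathcal J\cap\mathcal J'=\emptyset$ with probability tending to one.

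By the law of large numbers, with probability tending to one we also have $|\mathcal J|\ge cN\delta$, and every $j\in\mathcal J$ satisfies $j<K$ and $V_j'+1<Nr_1^d$. On these events, $\psi(V_j')-\psi(V_j)\ge cH$ for all $j\in\mathcal J$. Hence $\Sigma_K\ge cN\delta H^2\to\infty$. Lemma 2 and integration over $\zeta$ give property 2. □

Theorems 2 and 3 together give the following characterization.

**Corollary 2.** *Let $1\le p\le\infty$, $k\to\infty$ and $k=o(n)$. Then $I_{n,k}(x;f)\to0$ for $\mu$-almost every $x$, for every density $f\in L^p(\mathbb R^d)$, if and only if $d\ge4$ and $p\ge2d/(2d-3)$. The same holds if only products of exponential laws are allowed.*

We finally return to the averaging in Theorem 1. If $d\ge2$ and $f\in L^p_{\rm loc}$ with $p>d/(d-1)$, then $A_rf\to f$ almost everywhere (Stein, 1976; Bourgain, 1986). The pointwise part of Theorem 1 then applies $\mu$-almost everywhere. At the endpoint, pointwise convergence can fail for every choice of rate, although (1) still holds.

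**Theorem 4.** *Let $d\ge2$, and let $k_n\to\infty$ be nondecreasing with $k_n=o(n)$. Put $\Delta_n^*(x;f)=\inf_\lambda d_{TV}\{U_{k_n}(x),\mathrm{Gamma}(k_n,\lambda)\}$. Some density $f\in L^{d/(d-1)}$ satisfies $\limsup_n\Delta_n^*(x;f)=1$ for $\mu$-almost every $x$.*

**Proof.** Use the space $\mathcal F$ above with $p=d/(d-1)$. The sets

$$\Big\{f\in\mathcal F:\int\sup_{n\ge m}\Delta_n^*(x;f)f(x)\,dx>1-1/m\Big\}$$

are open by monotone convergence, and it suffices to show that they are dense.

We adapt the singularity of Stein (1976). Given $M\ge1$, let $w$ be the multiple of

$$1+\frac M{\log(1/\delta)}\max\{\operatorname{dist}(y,\mathbb Z^d),\delta\}^{1-d}$$

that has mean one. On a cell, $\|w-1\|_p\le CM\{\log(1/\delta)\}^{-1/d}$, which is arbitrarily small for small $\delta$. For such $\delta$, the mean of $w$ is at least $cM$ on every sphere that has radius in $[1,d+1]$ and passes through a lattice point. Its mean on the enclosed ball is at most $C$. In this proof $c$ and $C$ depend only on $d$.

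Fix a continuous $f_0\in\mathcal F$, and let $f_\tau$ be the density proportional to $f_0(y)w(y/\tau)$. Then $\|f_\tau-f_0\|_p\to\|f_0\|_p\|w-1\|_p$ as $\tau\to0$.

Let $f_0(x)>0$. Choose $r\in[\tau,(d+1)\tau]$ so that the boundary of $B(x,r)$ meets $\tau\mathbb Z^d$. For small $\tau$, the $f_\tau$-mass $t$ of this ball is at most $Cf_0(x)r^d$. Let $n$ be the largest integer with $k_n\ge nt$. Then $n\to\infty$ as $\tau\to0$, and monotonicity gives $0\le k_n-nt<1$.

Put $k=k_n$ and $u_0=nr^d$. Let $\Lambda/n$ be the distribution function of $n\|X_1-x\|^d$ under $f_\tau$. By uniform continuity of $w$, there is $\kappa>0$, independent of small $\tau$, such that

$$\Lambda'(u)\ge cMf_0(x)\ge cMk/u_0\qquad\text{for }|u/u_0-1|\le\kappa.$$

Since $\Lambda(U_k)/n$ is a $\mathrm{Beta}(k,n+1-k)$ variable, $E\{\Lambda(U_k)-\Lambda(u_0)\}^2\le Ck$. For small $\tau$, Chebyshev's inequality therefore shows that $U_k$ lies in the interval $|u/u_0-1|\le(Mk)^{-1/2}$ with probability at least $1-C/M$.

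Every Gamma law of shape $k$ gives this interval mass at most $CM^{-1/2}$, because $ug_k(u)\le C\sqrt k$. Hence

$$\liminf_{\tau\to0}\ \sup_{n\ge m}\Delta_n^*(x;f_\tau)\ge1-CM^{-1/2}.$$

Choose $M$ large, then $\delta$ small, and then $\tau$ small. Fatou's lemma shows that the sets are dense. □

## 4. Conclusion and future research

On average over the query point, and with the rate $\lambda_{k/n}$, the Gamma approximation for one order $k=o(n)$ needs no assumption on the density. The joint law of a growing number of neighbors behaves differently. Asymptotic independence of the spacings at $\mu$-almost every point follows from local $L^{2d/(2d-3)}$ integrability when $d\ge4$, whereas uniform continuity is not enough when $d\le3$.

These results describe the fluctuation of the estimate around the ball average $\bar f_k$. They give no rate for the bias $\bar f_k-f$, so an optimal order for mean squared error still requires further assumptions. It would be useful to find the corresponding thresholds for other norms, whose spheres may lack curvature, and to extend Theorem 1 to distributions on rectifiable sets.
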